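# The price of low effective rank: a rate–distortion law for synaptic weight histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed synaptic weights have been proposed as a cause of low-rank connectivity. A weight histogram, however, does not say where each weight goes. We ask what fraction of its arrangements into an $N\times N$ matrix, under Dale's principle and without self-coupling, have Shannon effective rank at most $N^\beta$. The answer is $\exp(-N^2R(\beta))$, where $R$ is the rate–distortion function of the histogram given the cell type. The exponent is correct up to an arbitrarily small shift of $\beta$, a factor arbitrarily close to one, and an additive $N\ln^3N$. This holds for every histogram, however sparse or heavy-tailed, when $\beta>0$ is fixed and each cell type makes up a fixed fraction of the network. For dense log-normal weights with fixed parameter $\sigma$, the typical effective rank is $N^{1-e^{-\sigma^2}+o(1)}$, which increases with $\sigma$. Yet for large $\sigma$, low rank becomes far cheaper to select. For networks with $N^a$ synapses, $1<a<2$, and a limiting weight law of finite variance, we find the cost in closed form.

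## 1. Introduction

The effective rank of a connectivity matrix shapes the dimension of recurrent activity (Clark et al., 2024). The paper *Heavy-tailed RNNs*, cited below as [HT], proposes that heavy-tailed weights produce low effective rank. Its algorithm DSco-SGD moves the weights toward a rearrangement of a log-normal sample, and its generalization bound charges the trained network for its Kullback–Leibler (KL) divergence from a prior. These ingredients suggest a question. **Once the histogram is fixed, how much information does it take to select an arrangement of low effective rank?**

Several neighbouring problems have been studied. Nadal et al. (2010) computed large deviations of the spectral entropy of Gaussian matrices by Coulomb-gas methods. Chatterjee & Varadhan (2012) proved a large deviation principle for eigenvalues of order $N$, assuming i.i.d. entries from a fixed law with $\mathbb Ee^{\theta X^2}<\infty$ for all $\theta$. That assumption excludes heavy tails and vanishing connection density. For stretched-exponential i.i.d. entries, spectral deviations come from unusually large entries (Bordenave & Caputo, 2014), which a fixed histogram rules out. Upper tails of Schatten norms and subgraph counts in sparse random graphs involve both dense blocks and hubs (Cook & Dembo, 2020; Harel et al., 2022). Zhong et al. (2022) studied the cost of a prescribed histogram in perceptron capacity. We know of no result that counts the arrangements of a histogram by effective rank.

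Our contributions are as follows.

- We identify the cost of effective rank $N^\beta$ with Shannon's rate–distortion function, uniformly over all histograms and with the errors stated above (Theorem 3.1). The exponent of $N$ in the additive error is optimal.
- We show that one mechanism attains this cost: presynaptic neurons differ in their mean weight. Hubs and structure of intermediate rank give no further saving at this precision.
- We evaluate the cost for dense networks of finite variance, for polynomially sparse networks, and for log-normal weights with growing $\sigma$ (Theorems 4.2–4.4).

## 2. Arrange a fixed histogram into a connectivity matrix

Consider $fN$ excitatory and $(1-f)N$ inhibitory neurons. There are $M=N(N-1)$ off-diagonal positions, and each position $e$ has the type $T(e)\in\{E,I\}$ of its column.

A *histogram* consists of $fM$ nonnegative and $(1-f)M$ nonpositive weights, not all zero. We scale them to have mean square one, and call the sum of squares of a set of weights its *energy*. An *arrangement* $J$ has zero diagonal and places each list in the columns of its type. Let $\Pi$ be the law of a uniformly random arrangement.

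As in [HT], following Roy & Vetterli (2007), the effective rank is
$$
r_{\rm eff}(J)=\exp\Big\{-\sum_k q_k\ln q_k\Big\},\qquad q_k=\gamma_k^2/\|J\|_F^2,
$$
where $\gamma_1\ge\gamma_2\ge\cdots$ are the singular values. We define the *price* of effective rank $N^\beta$ by
$$
\mathcal C(\beta)=-\ln\Pi\big(r_{\rm eff}(J)\le N^\beta\big).
$$

Let $X$ be a uniformly chosen weight and $T$ its type. The conditional rate–distortion function (Berger, 1971) is
$$
R(\beta)=\inf\Big\{I(X;V\mid T):\ \mathbb E\big(X-\mathbb E[X\mid V,T]\big)^2\le\beta\Big\},
$$
where $V$ ranges over random variables jointly distributed with $(X,T)$. It is convex and nonincreasing, and it vanishes exactly when
$$
\beta\ge\beta_0:=\mathbb E\operatorname{Var}(X\mid T).
$$

## 3. Low effective rank has a rate–distortion price

**Theorem 3.1.** *For every $\eta\in(0,1/2)$ there is $N_0$ such that the following holds for all $N\ge N_0$, all $f\in[\eta,1-\eta]$, all histograms and all $\beta\in[\eta,1]$:*
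$$
(1-\eta)MR(\beta+\eta)-N\ln^3N\ \le\ \mathcal C(\beta)\ \le\ MR(\beta-\eta)+N\ln^3N. \tag{1}
$$
*Moreover, the left side is a lower bound on $\mathrm{KL}(\mu\|\Pi)$ for every law $\mu$ on arrangements with $\mathbb E_\mu\ln r_{\rm eff}\le\beta\ln N$.*

The proof is in Appendices A.2 and A.3. For the upper bound, we give each column a label $y$ and fill it according to a nearly optimal rate–distortion channel. The matrix then consists essentially of a rank-one part and a residual with energy share $\beta$. The residual contributes at most $\beta\ln N$ to the spectral entropy. Heterogeneity of this kind was proposed for cortex by Koulakov et al. (2009), and the link between distortion balls and $R$ is classical (Dembo & Kontoyiannis, 2002).

The lower bound is the main work. Effective rank is sensitive to structure at every rank $N^b$ with $b<1$. A union bound over matrices of such ranks costs nearly $N^2$, which can greatly exceed the price itself. Instead, we reveal a small random sample of the entries and use it to predict the others. This combines entry sampling (Achlioptas & McSherry, 2007) with the idea of conditioning on random coordinates (Montanari, 2008).

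Prediction fails in *hubs*, meaning rows or columns of unusually high energy. The key step shows that the information spent on hubs could have bought at least as much reduction in distortion.

The term $N\ln^3N$ cannot be replaced by $N^a$ for any $a<1$. Take $\lfloor N^a\rfloor$ nonzero weights of equal magnitude. Every arrangement has rank at most $N^a$, so $\mathcal C(a)=0$. But $MR(a+\eta)$ is of order $N^a\ln N$ when $\eta<1-a$, by (9) below.

## 4. Heavy tails lower the price

In this section $f\in(0,1)$ is fixed. Let $m(\beta)$ be the least number of weights that carry a share $1-\beta$ of the energy. The following lemma compares $R$ with this count.

**Lemma 4.1.** *For every histogram and $0<\beta<\beta+\zeta<1$,*
$$
MR(\beta+\zeta)\le m(\beta)\Big[\ln\frac{eM}{m(\beta)}+\frac12\ln\Big(1+\frac1\zeta\Big)\Big],
$$
$$
MR(\beta)\ge 2m(\beta+\zeta)\Big[\frac{\zeta^2}4-(1-\beta_0)\Big].
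$$

We first consider dense networks.

**Theorem 4.2.** *Suppose the empirical laws of the excitatory and inhibitory weights converge weakly, together with their second moments. Let $R_\infty$ and $\beta_{0,\infty}$ be the quantities of Section 2 for the limiting laws. Then*
$$
\mathcal C(\beta)/N^2\to R_\infty(\beta)\qquad\text{for every }\beta\in(0,1),
$$
*and $\ln r_{\rm eff}/\ln N\to\beta_{0,\infty}$ in probability under $\Pi$.*

If the magnitudes in both populations follow the same log-normal law with parameter $\sigma$, then $\beta_{0,\infty}=1-e^{-\sigma^2}$. The typical effective rank is therefore $o(N)$, as [HT] asserts. However, the reduction comes from the mean weight, and it weakens as the tail gets heavier.

The comparison can reverse for atypical arrangements. For a source with unit second moment and finite differential entropy $\mathsf h$, the rate–distortion function is $\mathsf h-\frac12\ln(2\pi e\beta)+o(1)$ as $\beta\to0$ (Linder & Zamir, 1994). This gives:

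| Magnitudes | Typical exponent | $R_\infty(\beta)$ as $\beta\to0$ |
|---|---|---|
| Half-normal | $1-2/\pi\approx0.36$ | $\frac12\ln(1/\beta)-\ln2+o(1)$ |
| Log-normal | $1-e^{-\sigma^2}$ | $\frac12\ln(1/\beta)-\sigma^2+\ln\sigma+o(1)$ |

At $\sigma=1$, the log-normal histogram has the higher typical effective rank, about $N^{0.63}$. For small fixed $\beta$, it is nevertheless about $e^{0.3N^2}$ times more likely to reach $N^\beta$.

In sparse networks the price has a closed form. The underlying evaluation of $R$ is in the spirit of Weidmann & Vetterli (2012).

**Theorem 4.3.** *Suppose exactly $m=N^{a+o(1)}$ weights are nonzero, with $1<a<2$. Suppose their magnitudes, rescaled to unit mean square, converge weakly and in second moment to a law with nonincreasing quantile function $g$. Define $\ell(\beta)$ by $\int_0^{\ell(\beta)}g^2=1-\beta$. Then, for every $\beta\in(0,1)$,*
$$
\mathcal C(\beta)=(1+o(1))\,(2-a)\,\ell(\beta)\,m\ln N.
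$$

Thus only the strongest synapses must be paid for, at $\ln(N^2/m)$ nats each. For log-normal synapses,
$$
\ell(\beta)=\bar\Phi\big(2\sigma+\Phi^{-1}(\beta)\big),
$$
where $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$. At $\beta=1/2$, the factor $\ell$ is $0.5$ for equal weights, about $0.12$ for half-normal weights, and about $0.023$ for log-normal weights with $\sigma=1$.

Still heavier tails change the order of the price, even in a dense network.

**Theorem 4.4.** *In each population, let the magnitudes be $\exp\{\sigma\Phi^{-1}(j/(n+1))\}$, $j=1,\dots,n$, up to a common scale, where $n$ is that population's number of weights. Suppose $\sigma\to\infty$ and $\sigma^2\le(\frac12-\delta)\ln N$ for a fixed $\delta>0$. Then, for every $\beta\in(0,1)$,*
$$
\mathcal C(\beta)=N^2\exp\big\{-2\sigma^2-2\sigma\Phi^{-1}(\beta)+o(\sigma)\big\}.
$$

The proofs for this section are in Appendices A.4 and A.5.

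## 5. Conclusion and discussion

A weight histogram sets an exchange rate between information and effective rank, and that rate is its rate–distortion function. This gives a precise form to the intuition of [HT]. In the regimes of Theorems 4.3 and 4.4, heavy tails do not make effective rank $N^\beta$ typical. They make it cheaper to select.

The result also connects the two explanations of generalization in [HT]. Take $\Pi$ as a PAC-Bayes prior. A posterior on its arrangements with effective rank at most $N^\beta$ must pay approximately $N^2R(\beta)$ in KL divergence, although its histogram agrees exactly with the prior's. A divergence computed between histograms cannot detect this cost.

Our theorems concern the number of arrangements, and do not determine which ones training finds. They also do not resolve bounded effective rank, deviations by a constant factor, or prices below $N\ln^3N$. That last range is the relevant one when a few weights carry nearly all the energy.

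## A. Appendix

### A.1. Notations

Fix a small $\epsilon>0$, depending only on $\eta$, with $1/\epsilon$ an integer. In A.2 and A.3, constants in $O(\epsilon)$ are absolute. Other asymptotic terms may depend on $\epsilon$ and $\eta$, but are uniform over histograms. We write $\mathbb E[Y;B]=\mathbb E[Y1_B]$.

**Spectral tails.** Let $\tau_k(J)$ be the Frobenius distance from $J$ to the matrices of rank at most $k$. It is 1-Lipschitz in $J$, and $\tau_k^2=\sum_{j>k}\gamma_j^2$. Since $q_j\le1/j$, every arrangement satisfies
$$
\frac{\ln r_{\rm eff}(J)}{\ln N}\ge\sum_jq_j\frac{\ln j}{\ln N}=\int_0^1\frac{\tau_{N^b}(J)^2}{M}\,db. \tag{2}
$$
Splitting the spectrum after an integer index $k\ge1$ gives
$$
\ln r_{\rm eff}(J)\le\ln(2k)+\frac{\tau_k(J)^2}{M}\ln N. \tag{3}
$$

**Quantization.** Let $Q$ round toward zero onto $\{0\}\cup\{\pm\epsilon(1+\epsilon)^j:j\ge0\}$. Then $|Q(x)|\le|x|$ and $|x-Q(x)|\le\epsilon(1+|x|)$. On $[-N,N]$, which contains all weights, $Q$ takes at most $A=O(\ln N)$ values.

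Put $\hat X=Q(X)$ and $Z=Q(J)$, applied entrywise. Then
$$
\|X-\hat X\|_{L^2}\le2\epsilon,\qquad \|J-Z\|_F\le2\epsilon\sqrt M,\qquad \|Z\|_F^2\le M.
$$
Under $\Pi$, the matrix $Z$ is uniform on a set $\Omega$. The usual entropy bounds for multinomial coefficients give
$$
MH(\hat X\mid T)-2A\ln(M+1)\le\ln|\Omega|\le MH(\hat X\mid T). \tag{4}
$$

### A.2. Proof of the lower bound in Theorem 3.1

It suffices to prove the statement about $\mu$. Indeed, conditioning $\Pi$ on $\{r_{\rm eff}\le N^\beta\}$ gives a law whose divergence is $\mathcal C(\beta)$. So let $J\sim\mu$. By data processing,
$$
\mathrm{KL}(\mu\|\Pi)\ge\ln|\Omega|-H(Z).
$$

**Step 1. Reduce to the information about one entry.**

Define the *level* of a row or column of $Z$ as the least $s\in\{0,\epsilon,\dots,1\}$ for which its energy is at most $N^{1+s}$. Let $\Lambda$ list all $2N$ levels, so that $H(\Lambda)=O(N)$. Let $h(e)$ be the larger of the levels of the row and column of $e$. Since the total energy is at most $M$, a uniformly random position satisfies
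$$
\mathbb P(h(e)=s)\le2N^{\epsilon-s}. \tag{5}
$$

Let $S$ contain each position independently with probability $\epsilon$, independently of $Z$. Draw $e$ uniformly, condition on $e\notin S$, and put
$$
U=(e,S,Z_S,\Lambda).
$$
The pair $(Z_e,T(e))$ has the law of $(\hat X,T)$, and we identify them. Both $T$ and $h=h(e)$ are functions of $U$.

Describe $Z$ by giving $\Lambda$, then the sampled entries, then the others. Subadditivity of entropy yields
$$
H(Z)\le H(\Lambda)+\epsilon MH(\hat X\mid T)+(1-\epsilon)MH(\hat X\mid U).
$$
Together with (4), this gives
$$
\mathrm{KL}(\mu\|\Pi)\ge(1-\epsilon)M\,I(\hat X;U\mid T)-O(N). \tag{6}
$$

**Step 2. The sample predicts the entries outside hubs.**

Write $\bar X=\mathbb E[\hat X\mid U]$. We claim that
$$
\mathbb E\big[(1-h)(\hat X-\bar X)^2\big]\le\beta+O(\epsilon). \tag{7}
$$

Fix $s\in\{0,\epsilon,\dots,1-2\epsilon\}$ and put $k=N^{1-s-\epsilon}$. Obtain $Z^s$ from $Z$ by zeroing all rows and columns of level above $s$. This cannot increase $\tau_k$, so
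$$
\tau_k(Z^s)^2\le\tau_k(Z)^2\le\tau_k(J)^2+4\epsilon M.
$$

For the moment, do not condition on $e\notin S$. Let $W$ equal $Z^s/\epsilon$ on $S$ and zero elsewhere. Given $Z$, the matrix $\Xi=W-Z^s$ has independent centered entries, with
$$
\mathbb E\Xi_{ij}^2\le\epsilon^{-1}(Z^s_{ij})^2,\qquad \mathbb E\Xi_{ij}^4\le\epsilon^{-3}(Z^s_{ij})^4.
$$
In the expansion of $\operatorname{tr}[(\Xi\Xi^\top)^2]$, only terms lying in a single row or a single column have nonzero mean. Each row and column of $Z^s$ has energy at most $N^{1+s}$. Hence
$$
\mathbb E\operatorname{tr}[(\Xi\Xi^\top)^2]\le2\epsilon^{-3}N^{1+s}M.
$$
Put $c=(2k\operatorname{tr}[(\Xi\Xi^\top)^2])^{1/4}$. Then $\mathbb Ec^4=o(M^2)$. By von Neumann's trace inequality and Cauchy–Schwarz, $\langle\Xi,B\rangle\le c\|B\|_F$ whenever $\operatorname{rank}B\le2k$.

Let $Y$ and $L$ be best approximations of rank at most $k$ to $W$ and $Z^s$, respectively. Expanding $\|W-Y\|_F^2\le\|W-L\|_F^2$ gives
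$$
\|Z^s-Y\|_F^2-\|Z^s-L\|_F^2\le2\langle\Xi,Y-L\rangle\le2c\big(\|Z^s-Y\|_F+\|Z^s-L\|_F\big).
$$
Thus $\|Z^s-Y\|_F\le\tau_k(Z^s)+2c$.

The entry $Y_e$ is a function of $U$, and $Z_e=Z^s_e$ on the $U$-measurable event $\{h\le s\}$. Conditioning on $e\notin S$ multiplies a nonnegative expectation by at most $1/(1-\epsilon)$. Since $\bar X$ is the best predictor given $U$,
$$
\mathbb E\big[(\hat X-\bar X)^2;\,h\le s\big]\le\frac{\mathbb E\,\tau_{N^{1-s-\epsilon}}(J)^2}{M}+O(\epsilon).
$$
Multiply by $\epsilon$ and sum over $s$. On the left, the total weight is at least $1-h-\epsilon$. On the right, monotonicity of $\tau$ bounds the sum by the expectation of the integral in (2), plus $O(\epsilon)$. This proves (7).

**Step 3. Exchange hubs for revealed entries.**

We construct $V$ such that
$$
\begin{aligned}
I(\hat X;V\mid T)&\le(1+o(1))\,I(\hat X;U\mid T)+O(N^{-1}\ln^2N),\\
\mathbb E\big(\hat X-\mathbb E[\hat X\mid V,T]\big)^2&\le\mathbb E\big[(1-h)(\hat X-\bar X)^2\big]+O(\epsilon).
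\end{aligned}\tag{8}
$$
We work conditionally on each value of $T$ and average at the end. Conditioning changes (5) and the bound $\mathbb E\hat X^2\le1$ by a factor of at most $1/\eta$, which affects only the $o(1)$ terms below.

Let $\rho$ and $p$ be the laws of $\hat X$ and $U$, and put
$$
\lambda(x,u)=\frac{\mathbb P(x\mid u)}{\rho(x)},\qquad
G=\big\{(x,u):h(u)\ge3\epsilon,\ \lambda(x,u)\ge N^{h(u)-2\epsilon}\big\}.
$$
On $G$ we have $N^\epsilon\le\lambda\le1/\rho(x)$. Consequently,
$$
\mathbb P(G)\le AN^{-\epsilon},\qquad \theta:=\frac{\ln\lambda}{\ln(1/\rho(x))}\in(0,1]\quad\text{on }G.
$$
Define $V_0$ as follows.

- Outside $G$, set $V_0=U$.
- On $G$, with probability $\theta$, set $V_0=\langle\hat X\rangle$, a new symbol that reveals $\hat X$.
- Otherwise *resample*: set $V_0=U'$, an independent copy of $U$.

Call $x$ *rare* if $\rho(x)<1/N$. Let $V$ consist of $V_0$ and a second component that reveals $\hat X$ when it is rare and is blank otherwise. This second component has entropy $O(AN^{-1}\ln N)$.

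*Information.* Let $\kappa(x)\le1$ be the probability of resampling given $\hat X=x$. Then
$$
\mathbb P(V_0=u\mid x)=p(u)\lambda'(x,u),\qquad \lambda'=\lambda1_{G^c}+\kappa(x).
$$
Define a measure $\nu$ by $\nu(u)=p(u)$ and $\nu(\langle x\rangle)=\mathbb P(V_0=\langle x\rangle)$. Its total mass is at most $1+\mathbb P(G)$. By the log-sum inequality,
$$
I(\hat X;V_0)\le\mathbb E\ln\frac{\mathbb P(V_0\mid\hat X)}{\nu(V_0)}+\mathbb P(G).
$$
The new symbols contribute $\mathbb E[\theta\ln(1/\rho(\hat X));G]=\mathbb E[\ln\lambda;G]$ to this expectation. For the old symbols, convexity of $z\ln z$ gives
$$
\lambda'\ln\lambda'\le1_{G^c}\lambda\ln\lambda+\kappa(x)\big(1+\ln(1+\lambda)\big).
$$
By Jensen's inequality, $\sum_up(u)\ln(1+\lambda(x,u))\le\ln2$. The old symbols therefore contribute at most $\mathbb E[\ln\lambda;G^c]+2\mathbb P(G)$, and so
$$
I(\hat X;V_0)\le I(\hat X;U)+3\mathbb P(G).
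$$
Finally, every summand in the following identity is nonnegative:
$$
I(\hat X;U)=\sum_{x,u}\rho(x)p(u)(\lambda\ln\lambda-\lambda+1)\ge\mathbb P(G)(\epsilon\ln N-1).
$$
This proves the first line of (8).

*Distortion.* Decode $\hat X$ exactly whenever it is revealed. Otherwise, on seeing $V_0=u$, output $\bar X(u)$ if $h(u)\le2\epsilon$ and zero if $h(u)\ge3\epsilon$. There are three sources of error.

(i) The event $\{h\le2\epsilon\}$ contributes at most
$$
\mathbb E\big[(1-h)(\hat X-\bar X)^2;\,h\le2\epsilon\big]+2\epsilon\,\mathbb E\hat X^2.
$$

(ii) By (5), the event $\{h\ge3\epsilon\}\setminus G$ contributes at most
$$
\mathbb E\hat X^2\sum_{s\ge3\epsilon}\mathbb P(h=s)N^{s-2\epsilon}=o(1).
$$

(iii) Let $G'$ be the part of $G$ on which $\hat X$ is not rare. After resampling, the output is independent of $(\hat X,U)$ and has bounded second moment. Since $\mathbb P(G)=o(1)$, Cauchy–Schwarz bounds this contribution by
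$$
\mathbb E[(1-\theta)\hat X^2;G']+o(1).
$$
Where $\mathbb P(x\mid u)\ge N^{-\epsilon^2}$, we have
$$
1-\theta=\frac{\ln(1/\mathbb P(x\mid u))}{\ln(1/\rho(x))}\le\epsilon.
$$
Let $G''$ be the rest of $G'$. There $\rho(x)\ge1/N$ implies $\theta\ge h-2\epsilon$. Also $\mathbb P(G''\mid U)\le AN^{-\epsilon^2}$, so $\mathbb E[\bar X^2;G'']=o(1)$. Thus (iii) contributes at most
$$
\mathbb E\big[(1-h)(\hat X-\bar X)^2;G''\big]+2\epsilon\,\mathbb E\hat X^2+o(1).
$$

Adding the three contributions and averaging over $T$ proves the second line of (8).

**Step 4. Conclusion.**

Apply the channel from $(\hat X,T)$ to $V$ to the quantization of $X$. Then $I(X;V\mid T)=I(\hat X;V\mid T)$. By (7), (8) and $\|X-\hat X\|_{L^2}\le2\epsilon$, its distortion for $X$ is at most $\beta+O(\epsilon)$. For small $\epsilon$, its information is therefore at least $R(\beta+\eta)$. Combining this with (6) and (8) gives
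$$
\mathrm{KL}(\mu\|\Pi)\ge(1-\eta)MR(\beta+\eta)-O(N\ln^2N).\qquad\square
$$

### A.3. Proof of the upper bound in Theorem 3.1

Choose $V$ with distortion at most $\beta-\eta$ and information at most $R(\beta-\eta)+1/N$. Put $Y=Q(\mathbb E[X\mid V,T])$. It takes at most $A$ values, and
$$
I(\hat X;Y\mid T)\le R(\beta-\eta)+\frac1N,\qquad
\mathbb E(\hat X-Y)^2\le\beta-\eta+O(\epsilon),\qquad \mathbb EY^2\le1.
$$

**Step 1. Construct many arrangements.**

Give the label $y$ to $n_{ty}=\lfloor N\,\mathbb P(T=t,Y=y)\rfloor$ columns of type $t$. To this group of columns, allot
$$
n_{tyx}=\big\lfloor n_{ty}(N-1)\,\mathbb P(\hat X=x\mid t,y)\big\rfloor
$$
copies of each value $x$. Since we round down, enough weights of each value and type are available.

At most $2A$ columns remain unlabelled, and each group has at most $A$ more positions than allotted weights. Set aside the unlabelled columns and a fixed choice of the surplus positions. Fill them in a fixed way with the unused weights of the correct type. Then arrange the allotted weights within each group in all possible ways.

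The logarithm of the number of resulting elements of $\Omega$ is at least
$$
\sum_{t,y}\Big[n_{ty}(N-1)H(\hat X\mid t,y)-O(A\ln N)\Big]\ge MH(\hat X\mid Y,T)-O(N\ln^2N).
$$
By (4), the probability that $Z$ belongs to this family is at least
$$
\exp\{-MR(\beta-\eta)-O(N\ln^2N)\}.
$$

**Step 2. Bound their effective rank.**

Let $L$ agree with $Z$ on every column containing a position that was set aside. Let each other column of $L$ be constant and equal to its label. Then $\operatorname{rank}L\le k:=1+2A+2A^2$. Counting the diagonal separately,
$$
\|Z-L\|_F^2\le\sum_{t,y,x}n_{tyx}(x-y)^2+\sum_{t,y}n_{ty}y^2\le M\,\mathbb E(\hat X-Y)^2+N.
$$
Hence $\tau_k(J)^2/M\le\beta-\eta+O(\epsilon)$ for every $J$ whose quantization belongs to the family. By (3), $r_{\rm eff}(J)\le N^\beta$ when $\epsilon$ is small and $N$ is large. $\square$

### A.4. Proof of Lemma 4.1

For the first inequality, put $u=m(\beta)/M$. Let $V$ reveal whether the chosen weight is among the $m(\beta)$ largest in magnitude, breaking ties at random. If it is, also reveal $X$ plus Gaussian noise of variance $\zeta/u$. The distortion is at most $\beta+\zeta$. The indicator costs at most $u\ln(e/u)$. The Gaussian channel has input second moment at most $1/u$, so it costs at most $\frac u2\ln(1+1/\zeta)$.

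For the second inequality, put $m'=m(\beta+\zeta)$. Obtain $X'$ from $X$ by zeroing the $m'-1$ largest weights. These carry an energy share below $1-\beta-\zeta$, and every remaining weight has square at most $M/m'$. If $V$ has distortion at most $\beta$, then
$$
\|\mathbb E[X'\mid V,T]\|_{L^2}\ge\sqrt{1-\beta}-\sqrt{1-\beta-\zeta}\ge\zeta/2.
$$
Weights of a given type have the same sign, so $\|\mathbb E[X'\mid T]\|_{L^2}^2\le1-\beta_0$. Given $T$, the variable $X'$ lies in an interval of length $\sqrt{M/m'}$. Pinsker's inequality and data processing now give
$$
\frac{\zeta^2}4-(1-\beta_0)\le\mathbb E\big(\mathbb E[X'\mid V,T]-\mathbb E[X'\mid T]\big)^2\le\frac{M}{2m'}\,I(X;V\mid T).\qquad\square
$$

### A.5. Proofs of Theorems 4.2–4.4

**Proof of Theorem 4.2.** Conditionally on $T$, couple $X$ with the limiting weight so that their $L^2$ distance $d_N$ tends to zero. Passing a channel through this coupling does not increase its information, and increases its root mean square error by at most $d_N$. This works in both directions. The function $R_\infty$ is finite and convex on $(0,\infty)$, hence continuous. It follows that $R(\beta)\to R_\infty(\beta)$ for every $\beta>0$. Apply (1) and let $\eta\to0$.

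For $\beta<\beta_{0,\infty}$, the limit is positive, so $\Pi(r_{\rm eff}\le N^\beta)\to0$. Conversely, let $L$ have constant columns equal to the mean weight of their type. It has rank at most one, and $\|J-L\|_F^2\le M\beta_0+N$. Now apply (3). $\square$

**Proof of Theorem 4.3.** Put $p=m/M$. We show, for any $a\in(0,2)$, that
$$
R(\beta)=(1+o(1))\,\ell(\beta)\,p\ln(1/p). \tag{9}
$$
The convergence assumption gives $m(\beta)/m\to\ell(\beta)$, and $\ell$ is positive and continuous on $(0,1)$. The upper bound in (9) follows from Lemma 4.1 by letting $\zeta\to0$ after $N\to\infty$.

For the lower bound, let $V$ have distortion at most $\beta$, and put $\bar X=\mathbb E[X\mid V,T]$. Fix $\zeta\in(0,1)$ and define
$$
D=\{\mathbb P(X\ne0\mid V,T)\ge p^\zeta\}.
$$
Outside $D$, Cauchy–Schwarz gives $\bar X^2\le p^\zeta\,\mathbb E[X^2\mid V,T]$. Since $\mathbb E\bar X^2\ge1-\beta$,
$$
\mathbb E[X^2;D]\ge\mathbb E[\bar X^2;D]\ge1-\beta-p^\zeta.
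$$
No event carries more energy than the largest weights of the same total probability. Therefore
$$
\mathbb P(X\ne0,\,D)\ge(\ell(\beta)-o(1))\,p.
$$
On this event, the ratio of the posterior probability of $X\ne0$ to its probability given $T$ is at least $\min(f,1-f)\,p^{\zeta-1}$. Apply the nonnegative-summand formula for mutual information from A.2 to $1_{X\ne0}$. It gives
$$
I(X;V\mid T)\ge(\ell(\beta)-o(1))\,p\,\big[(1-\zeta)\ln(1/p)-O(1)\big].
$$
Letting $\zeta\to0$ proves (9).

Finally, $\ln(1/p)=(2-a+o(1))\ln N$, and $N\ln^3N=o(m)$ when $a>1$. Apply (1) and let $\eta\to0$. $\square$

**Proof of Theorem 4.4.** Work with the magnitudes before scaling. The function $\psi(u)=\exp\{2\sigma\Phi^{-1}(u)\}$ is increasing, and
$$
\int_{\Phi(z)}^1\psi=e^{2\sigma^2}\bar\Phi(z-2\sigma).
$$
Its integral over $(n/(n+1),1)$ is $o(e^{2\sigma^2})$, because $\Phi^{-1}(n/(n+1))\sim2\sqrt{\ln N}$ while $2\sigma\le\sqrt{2\ln N}$.

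Compare sums with integrals. For fixed $z$, the magnitudes above $e^{\sigma(2\sigma+z)}$ number $(1+o(1))M\bar\Phi(2\sigma+z)$ and carry an energy share $\bar\Phi(z)+o(1)$. Hence
$$
m(\beta)=M\exp\big\{-2\sigma^2-2\sigma\Phi^{-1}(\beta)+o(\sigma)\big\}\ge N^{1+2\delta-o(1)}.
$$
The same comparison gives $1-\beta_0\le(1+o(1))e^{-\sigma^2}\to0$.

For fixed $\zeta$, Lemma 4.1 now bounds $MR(\beta)$ below by a positive constant times $m(\beta+\zeta)$, and above by $O(\sigma^2)\,m(\beta-\zeta)$. These bounds dominate the additive error in (1). Take logarithms in (1), subtract $2\ln N-2\sigma^2$, and divide by $\sigma$. Letting $N\to\infty$ and then $\eta,\zeta\to0$ gives the result. $\square$
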